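# How Many Learned Centers Does Nyström Kernel Ridge Regression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of Nyström kernel ridge regression is set by its number of centers. Standard guarantees sample the centers from the data and ask for at least as many as the effective dimension. Experiments suggest that far fewer suffice if the centers may leave the training set. We quantify this saving. For smooth kernels and inputs with Poincaré constant $\eta$, a convex procedure finds at most $2\eta\sqrt n+1$ centers that attain the rate $n^{-1/2}$. For isotropic Gaussian inputs in dimension $d$, this replaces the usual $\sqrt n\log n$ by $\sqrt n/d$. For the Gaussian kernel, under regularity assumptions that allow any input covariance, we then determine the optimal number of centers in the polynomial regime up to one logarithm. Centers chosen without the labels must be as numerous as the nodes of a tree built from the covariance spectrum, while learned centers need only match its internal nodes. For isotropic inputs the saving has order exactly $d$, whereas selecting training points with the labels saves at most a logarithm.

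## 1 Introduction

A Nyström model is a combination of $m$ kernel functions. Its memory and prediction time are proportional to $m$, so one wants the smallest $m$ that preserves the accuracy of kernel ridge regression (KRR). This is well understood when the centers are sampled from the training set (Bach, 2013; El Alaoui and Mahoney, 2015; Rudi et al., 2015).

Meanti et al. (2022) instead treat the centers as hyperparameters and optimize them using the labels. With 5000 such centers they approach the accuracy of $10^5$ sampled ones, and they conclude that moving the centers off the training set yields compact models. Their analysis concerns a fixed set of centers, so it does not say how compact these models can be.

In this paper we ask how many centers are needed when they are free. Two nearby centers can represent a derivative of the kernel in any direction, and that direction can be fitted by linear least squares. A Poincaré inequality ensures that these extra features are useful. This gives an upper bound for general smooth kernels. For the Gaussian kernel we prove a finer upper bound and a nearly matching lower bound, both computed from the input covariance. To our knowledge, these are the first results in which learned Gaussian centers keep the minimax rate with polynomially fewer centers than any selection of training points.

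Section 2 gives the setting and earlier work. Section 3 presents the procedure and its general guarantee. Section 4 treats the Gaussian kernel, Section 5 works out examples, and Section 6 concludes. Full proofs are in Appendix A.

## 2 Background

### 2.1 Nyström KRR with Free Centers

Let $k$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$, and write $k_z=k(\cdot,z)$. We observe two independent samples, each of $n$ i.i.d. pairs, with
$$y=f^*(x)+\epsilon,\qquad x\sim\rho,\qquad \mathbb E[\epsilon\mid x]=0,\qquad \mathbb E[\epsilon^2\mid x]\le\sigma^2,\qquad f^*\in\mathcal H.$$
The *ridge estimator on* a finite-dimensional subspace $V\subset\mathcal H$ minimizes $\frac1n\sum_i(g(x_i)-y_i)^2+\lambda\|g\|_{\mathcal H}^2$ over $g\in V$. Nyström KRR (N-KRR) is the case $V=\mathcal H_Z=\operatorname{span}\{k_z:z\in Z\}$, where $Z\subset\mathbb R^d$ is the set of centers. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$ and
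$$J(g)=\|g-f^*\|_\rho^2+\lambda\|g\|_{\mathcal H}^2 .$$

Inputs are measured in units of the kernel lengthscales, then centered and rotated. Their covariance is $\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d>0$. We assume throughout that
$$\mathbb E|x|^2=\textstyle\sum_i\mu_i\le1 .$$
That is, the lengthscale is at least the root-mean-square radius of the data, which is the scale used by the median heuristic.

The *Poincaré constant* $\eta$ of $\rho$ is the least number such that $\operatorname{Var}_\rho u\le\eta\,\mathbb E|\nabla u|^2$ for all $C^1$ functions $u\in L^2(\rho)$. Each of our three theorems uses one of the following assumptions.

- **(K)** The map $z\mapsto k_z\in\mathcal H$ is $C^1$, with $\|k_z\|_{\mathcal H}=1$ and $\|\partial_vk_z\|_{\mathcal H}\le|v|$ for all $z,v$.
- **(P)** $\operatorname{Var}_\rho u\le\kappa\sum_i\mu_i\,\mathbb E(\partial_iu)^2$ for all $C^1$ functions $u\in L^2(\rho)$. In particular $\eta\le\kappa\mu_1$.
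- **(S)** For some $\theta\in(0,1]$, $x$ is the sum of an arbitrary random vector and an independent Gaussian vector with covariance $\theta^2\operatorname{diag}(\mu_i)$.

Assumption (K) holds for the Gaussian kernel $e^{-|x-z|^2/2}$ and for suitably scaled Matérn kernels with $\nu>1$. Gaussian inputs satisfy (P) and (S) with $\kappa=\theta=1$. Every log-concave law satisfies (P) with $\kappa=O(\log d)$ (Klartag, 2023), and a recent preprint removes the logarithm (Balasubramanian and Kasiviswanathan, 2026).

### 2.2 Choosing the Centers

**Sampled centers.** Uniform sampling attains the rate $n^{-1/2}$ with $O(\sqrt n\log n)$ centers. Leverage scores reduce this to the effective dimension $d_{\rm eff}(\lambda)=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}$, where $\Sigma=\mathbb E\,k_x\otimes k_x$, up to logarithms (Rudi et al., 2015). El Alaoui and Mahoney (2015) ask whether the effective dimension is also necessary for sampling. Cesa-Bianchi et al. (2015) prove worst-case lower bounds for low-rank approximations of the kernel matrix.

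**Free centers.** Optimized centers go back to the reduced sets of Burges (1996), who noted that $d$ of them suffice for the homogeneous quadratic kernel. They are standard in sparse Gaussian processes (Titsias, 2009). For polynomial kernels, exact representation is Waring's problem for forms, where a saving of order $d$ is known (Alexander and Hirschowitz, 1995; Blekherman and Teitler, 2015). Hangelbroek and Ron (2010) study approximation by Gaussians with free centers and widths in fixed dimension.

**Derivative features.** Padidar et al. (2021) attach learned directional derivatives to inducing points, and observe gains even without derivative data. The closest theoretical precedent is Ghorbani et al. (2021). For uniform inputs on the sphere, they show that linearizing a two-layer network in its weights gains one polynomial degree over random features. Theorem 1 uses the same kind of linearization, but is non-asymptotic and needs no symmetry or spectral information.

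## 3 Learning the Centers with Derivative Features

Call a subspace $V\subset\mathcal H$ *$m$-compressible* if each of its elements is a limit in $\mathcal H$ of expansions with at most $m$ centers. The centers may depend on the element, so $\dim V$ can be much larger than $m$. The basic example is
$$a\,k_s+\partial_vk_s=\lim_{h\to0}\big[(a-h^{-1})\,k_s+h^{-1}k_{s+hv}\big],\tag{1}$$
which represents $d+1$ free coefficients with two centers.

An $m$-compressible space gives the following **two-stage procedure**.

1. Compute the ridge estimator $\hat g$ on $V$ from the first sample. Take an expansion $g$ with at most $m$ centers such that $\|g-\hat g\|_{\mathcal H}\le\sqrt\lambda\,\|\hat g\|_{\mathcal H}$, and let $Z$ be its centers.
2. Return the N-KRR estimator $\hat f$ with centers $Z$, computed from the second sample.

In all our applications $g$ is given by explicit finite differences.

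**Theorem 1.** *Assume (K), $\eta<\infty$ and $1/n\le\lambda\le1$. Draw $t=\lfloor\eta/\lambda\rfloor$ further independent points $s_1,\dots,s_t$ from $\rho$, and let*
$$V=\operatorname{span}\{k_0,\ k_{s_j},\ \partial_vk_{s_j}:\ j\le t,\ v\in\mathbb R^d\}.$$
*The two-stage procedure uses at most $2\eta/\lambda+1$ centers and, for an absolute constant $C$,*
$$\mathbb E\|\hat f-f^*\|_\rho^2\le C\Big(\lambda\|f^*\|_{\mathcal H}^2+\frac{\sigma^2}{n\lambda}\Big).$$
*In particular, $\lambda=n^{-1/2}$ gives the rate $n^{-1/2}$ with at most $2\eta\sqrt n+1$ centers.*

*Proof sketch.* One pass of the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009) through the values and gradients at the $s_j$ leaves a residual whose whole gradient has mean square $O(1/t)$. No factor $d$ appears, because (K) bounds the derivative in operator norm. The Poincaré inequality turns this into a variance of $O(\eta/t)$, and a multiple of $k_0$ removes the mean. ∎

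**Remark 1** (Cost). For $\rho=\mathcal N(0,I/d)$ we have $\eta=1/d$. With $\lambda=n^{-1/2}$, the first stage has about $\sqrt n$ unknowns, like ordinary N-KRR. For the Gaussian kernel $\partial_vk_s(x)=\langle v,x-s\rangle k(x,s)$, so evaluating an element of $V$ costs $O((t+1)d)$. A prediction takes $O(\sqrt n+d)$ operations, against $O(d\sqrt n\log n)$ with sampled centers.

## 4 The Optimal Number of Centers for the Gaussian Kernel

From now on $k(x,z)=e^{-|x-z|^2/2}$. We work in the *polynomial regime*
$$\mu_1^{\,q}\le\lambda<\mu_1\quad\text{for some integer }q.\tag{2}$$
Constants may depend on $q$, but never on $d$ or on the spectrum. With $\mu^\alpha=\prod_i\mu_i^{\alpha_i}$, define
$$\Lambda=\{\alpha\in\mathbb N_0^d:\mu^\alpha>\lambda\}.$$
Every $\alpha\in\Lambda$ has degree $|\alpha|<q$. The products $\mu^\alpha$ also describe the spectrum of inner-product kernels under Gaussian inputs (Wortsman and Loureiro, 2025).

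Let $\iota(\alpha)$ be the largest index $i$ with $\alpha_i>0$, and put $\iota(0)=1$. We make $\Lambda$ a tree by letting $\alpha-e_{\iota(\alpha)}$ be the parent of $\alpha\ne0$. In terms of monomials, the parent drops one factor of least variance. The internal nodes are
$$\Lambda'=\{\beta:\mu^\beta\mu_{\iota(\beta)}>\lambda\}.$$
Let $\Lambda_p$ consist of the $\alpha\in\Lambda$ supported on the first $p$ coordinates, and set
$$N=|\Lambda|,\qquad M=|\Lambda'|,\qquad R=\max_{1\le p\le d}\frac{|\Lambda_p|}{p+1}.$$

**Theorem 2** (Upper bounds). *Assume (P), (2) and $\lambda\ge1/n$. There is an explicit $2M$-compressible space for which the two-stage procedure satisfies*
$$\mathbb E\|\hat f-f^*\|_\rho^2\le C(q,\kappa)\Big(\lambda\|f^*\|_{\mathcal H}^2+\frac{\sigma^2N}{n}\Big).$$
*The same bound holds for N-KRR with a fixed set of $N$ centers that does not depend on the labels.*

**Theorem 3** (Lower bounds). *Assume (S) and (2), and let $0<\delta\le1/2$. Let $\hat f$ be any estimator, from any amount of data, that is an expansion with at most $m$ centers and arbitrary coefficients. Suppose that one of the following holds:*

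*(a) the centers are chosen without the labels, and $m\le(1-\delta)N$;*

*(b) the centers are selected, using the labels, from $n\ge4$ training inputs, and $m\le N/\log_2n$;*

*(c) the centers are arbitrary, and $m\le(1-\delta)R$.*

*Then*
$$\sup_{\|f^*\|_{\mathcal H}\le1}\mathbb E\|\hat f-f^*\|_\rho^2\ge c(q,\theta,\delta)\,\lambda .$$
*Moreover,*
$$\frac{M}{2q\log_2(2M)}\le R\le M.\tag{3}$$

Thus, up to constant factors in the accuracy, approximation error $\lambda$ costs $N$ label-independent centers. It costs $M$ learned centers, up to the logarithm in (3).

*Proof sketch.* Iterating (P) shows that the functions $e^{-|x|^2/2}x^\alpha$, $\alpha\in\Lambda$, approximate the unit ball of $\mathcal H$ with squared error $O(\lambda)$. Coalescing centers produce the monomials at the internal nodes. One learned direction per center then produces any combination of their children.

For the lower bounds, (S) supplies functionals that are bounded on $L^2(\rho)$ and send $k_z$ to a multiple of $(z^\alpha)_\alpha$. On $\Lambda_p$, an $m$-center model is therefore a polynomial function of only $m(p+1)$ parameters. A count of sign patterns, in the manner of Warren (1968) and Maiorov (1999), shows that such a family misses a random target. ∎

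## 5 Examples

**Isotropic inputs.** Let $\mu_i=1/d$ and $d^{-\ell-1}\le\lambda<d^{-\ell}$, with $\ell\ge1$. Then
$$N=\binom{d+\ell}{\ell},\qquad M=\binom{d+\ell-1}{\ell-1},\qquad R\ge\frac{N}{d+1}\ge\frac M\ell,$$
so no logarithm is lost.

**Corollary 4.** *Fix $\ell\ge1$. Let $\mu_i=1/d$, let (P) and (S) hold with fixed constants, and let the noise be standard Gaussian. Suppose $d\to\infty$, $n/d^{2\ell}\to\infty$ and $n\le d^{2\ell+2}$. The minimax risk over the unit ball of $\mathcal H$ has order $d^\ell/n+d^{-\ell-1}$. The following numbers of centers are necessary for any estimator, and sufficient for N-KRR, to attain this order.*

| Centers | Necessary | Sufficient |
|---|---|---|
| Chosen without the labels | $(1-o(1))\,d^\ell/\ell!$ | $(1+o(1))\,d^\ell/\ell!$ |
| Training inputs, selected with the labels | $\Omega(d^\ell/\log n)$ | not studied |
| Free, learned from the labels | $(1-o(1))\,d^{\ell-1}/\ell!$ | $(2+o(1))\,d^{\ell-1}/(\ell-1)!$ |

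The factor $d$ therefore requires both using the labels and leaving the training set.

**Power-law inputs.** Take Gaussian inputs with $\mu_i=\frac13d^{-1/3}i^{-2/3}$, and let $\lambda=1/(6d)$. Then $\Lambda$ consists of $0$, all the $e_i$, and the $e_i+e_j$ with $ij<(2/3)^{3/2}\sqrt d$. Hence $N\asymp d$ and $M\asymp R\asymp d^{1/4}$. The saving $d^{3/4}$ lies strictly between the effective rank of the covariance, which has order $d^{1/3}$, and the ambient dimension.

**Disconnected inputs.** The Poincaré inequality cannot be replaced by a bound on the covariance.

**Proposition 5.** *Let $d$ be even and let $\rho$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, so that $\mu_i=1/d$. There is an $f^*$ of unit norm such that every expansion $g$ with $m$ centers has*
$$J(g)\ge\min\Big\{\frac1{8ed},\ \frac{\lambda d}{8m}\Big\}.$$

At $\lambda=d^{-3/2}$, reaching $J(g)=O(\lambda)$ takes $\Omega(d)$ centers here. Gaussian inputs with the same covariance have $M=1$ and need two.

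**Remark 2** (Trace penalties). The objective of Meanti et al. (2022) contains the term $\frac2{n\lambda}\operatorname{Tr}(K-\widetilde K)\hat L_\lambda$. Here $K$ is the kernel matrix, $\widetilde K$ its Nyström approximation and $\hat L_\lambda$ the regularized training error. The other terms are nonnegative, and the objective tends to $2\|Y\|^2/n$ as $\lambda\to\infty$. Since $\widetilde K\preceq K$ has rank at most $m$, $\operatorname{Tr}(K-\widetilde K)$ is at least the sum of the eigenvalues of $K$ beyond the $m$-th. So every configuration scoring no worse than this limit satisfies
$$m\ge\operatorname{Tr}K(K+n\lambda I)^{-1}-\frac{\|Y\|^2}{n\hat L_\lambda}.$$
Unless the fit nearly interpolates, the exact objective thus selects at least as many centers as the empirical effective dimension, up to an additive constant. Our estimators can use far fewer than the population effective dimension, since (7) below gives $d_{\rm eff}(\lambda)\ge cN$.

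## 6 Conclusions

Learning the centers can make a Nyström model polynomially smaller, by a factor that can be read from the input covariance. Several points remain open. We have not closed the logarithmic gap (3) for general spectra, and Theorems 2 and 3 are limited to the polynomial regime and to fixed lengthscales. Our centers nearly coincide, so in finite precision it is preferable to keep the derivative form in (1). We make no claim about the centers found by gradient descent.

## References

- Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* 4.
- Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.
- Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- Blekherman, G. and Teitler, Z. (2015). On maximum, typical and generic ranks. *Math. Ann.* 362.
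- Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.
- de Boor, C. and Ron, A. (1990). On multivariate polynomial interpolation. *Constr. Approx.* 6.
- Burges, C. (1996). Simplified support vector decision rules. *ICML*.
- Cesa-Bianchi, N., Mansour, Y. and Shamir, O. (2015). On the complexity of learning with kernels. *COLT*.
- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- El Alaoui, A. and Mahoney, M. (2015). Fast randomized kernel methods with statistical guarantees. arXiv:1411.0306.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
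- Hangelbroek, T. and Ron, A. (2010). Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.* 259.
- Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Maiorov, V. (1999). On best approximation by ridge functions. *J. Approx. Theory* 99.
- Meanti, G., Carratino, L., De Vito, E. and Rosasco, L. (2022). Efficient hyperparameter tuning for large scale kernel ridge regression. arXiv:2201.06314.
- Padidar, M., Zhu, X., Huang, L., Gardner, J. and Bindel, D. (2021). Scaling Gaussian processes with derivative information using variational inference. arXiv:2107.04061.
- Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. *NeurIPS*.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.
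- Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15.
- Titsias, M. (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Wortsman, A. and Loureiro, B. (2025). Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780.
- Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Comput.* 15.

## A Full Derivation of the Bounds

We first fix notation and reduce the risk bounds to approximation bounds. We then prove the three theorems in order, followed by the examples.

### A.1 Definitions

Let $w(x)=e^{-|x|^2/2}$. For the Gaussian kernel, the functions $wx^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). The map
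$$\psi(z)=w\,e^{\langle z,\cdot\rangle}=e^{|z|^2/2}k_z$$
is smooth into $\mathcal H$, with $\partial^\alpha\psi(0)=wx^\alpha$ and $\langle\psi(z),\psi(z')\rangle_{\mathcal H}=e^{\langle z,z'\rangle}$.

Tensors carry the Euclidean norm. For a polynomial $F$, the basis above and Taylor's formula give
$$\|wF\|_{\mathcal H}^2=\sum_j\frac{\|\nabla^jF(0)\|^2}{j!},\qquad \|\nabla^jF(x)-\nabla^jF(0)\|\le\sum_{l>j}\|\nabla^lF(0)\|\,|x|^{l-j}.\tag{4}$$

A set $A\subset\mathbb N_0^d$ is a *lower set* if $\beta\le\alpha\in A$ implies $\beta\in A$. The sets $\Lambda$, $\Lambda_p$ and $\Lambda'$ are lower sets, because decreasing $\beta$ decreases neither $\mu^\beta$ nor $\mu_{\iota(\beta)}$. Put $\mathcal P_A=\operatorname{span}\{x^\alpha:\alpha\in A\}$ and $\mathcal T_A=w\mathcal P_A$.

We use two published facts.

- **Concentration** (Bobkov and Ledoux, 1997). If $\rho$ has Poincaré constant $\eta$ and $u$ is 1-Lipschitz, then $\rho(|u-\mathbb Eu|>t)\le Ce^{-ct/\sqrt\eta}$ with absolute constants.
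- **Sign patterns** (Warren, 1968, in the form of Goldberg and Jerrum, 1995). A list of $s\ge\nu$ real polynomials of degree at most $q$ in $\nu$ variables takes at most $(8eqs/\nu)^\nu$ sign vectors in $\{-1,0,1\}^s$.

### A.2 Preliminary Results on the Ridge Estimator

The first lemma adapts the leave-one-out argument of Zhang (2003).

**Lemma 6** (Ridge regression on a subspace). *Let $k(x,x)\le1$ and $1/n\le\lambda\le1$. The ridge estimator $\hat g$ on a fixed $V$ satisfies*
$$\mathbb EJ(\hat g)\le20\min_VJ+\frac{32\sigma^2}{n}\min\{\dim V,1/\lambda\}.$$

*Proof.* Take $n+1$ sample points and let $\phi_i$ be the projection of $k_{x_i}$ onto $V$. Put
$$B=\sum_i\phi_i\otimes\phi_i+n\lambda I,\qquad H_{ij}=\langle\phi_i,B^{-1}\phi_j\rangle,\qquad h_i=H_{ii}.$$
Then $0\preceq H\preceq I$, $h_i\le1/(1+n\lambda)\le1/2$, and $\operatorname{Tr}H\le\min\{\dim V,1/\lambda\}$.

Let $\tilde g$ minimize $\sum_{i\le n+1}(g(x_i)-y_i)^2+n\lambda\|g\|_{\mathcal H}^2$ over $V$. Its residual vector is $r=(I-H)y$. By the Sherman–Morrison formula, the ridge estimator without the $i$-th point is
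$$g_i=\tilde g-\frac{r_i}{1-h_i}B^{-1}\phi_i,\qquad\text{and}\qquad y_i-g_i(x_i)=\frac{r_i}{1-h_i}.$$
We have $(1-h_i)^{-2}\le1+6h_i\le4$ and $\|B^{-1}\phi_i\|^2\le h_i/(n\lambda)$. Therefore
$$\sum_i\Big[(y_i-g_i(x_i))^2+\frac\lambda4\|g_i\|_{\mathcal H}^2\Big]\le\Big[|r|^2+n\lambda\|\tilde g\|_{\mathcal H}^2\Big]+8\sum_ih_ir_i^2.$$
The left side has expectation at least $(n+1)(\mathbb E\epsilon^2+\frac14\mathbb EJ(\hat g))$. By minimality of $\tilde g$, the bracket on the right has expectation at most $(n+1)(\mathbb E\epsilon^2+\min_VJ)$.

For the last term, let $b=(I-H)f^*(X)$, where $X$ denotes the inputs. Then $\mathbb E[r_i^2\mid X]\le b_i^2+\sigma^2$. Since $b$ is the residual of the same fit with noiseless labels, $\mathbb E|b|^2\le(n+1)\min_VJ$. So the last term has expectation at most $4(n+1)\min_VJ+8\sigma^2\,\mathbb E\operatorname{Tr}H$. Dividing by $n+1$ gives the claim. ∎

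**Lemma 7** (Two stages). *Under the same assumptions, if $V$ is $m$-compressible, the two-stage procedure satisfies*
$$\mathbb EJ(\hat f)\le C\Big(\min_VJ+\frac{\sigma^2}n\min\{\dim V+m,\,1/\lambda\}\Big)$$
*for an absolute constant $C$.*

*Proof.* Since $\|\cdot\|_\rho\le\|\cdot\|_{\mathcal H}$ and $\lambda\le1$,
$$\|g-\hat g\|_{\mathcal H}\le\sqrt\lambda\,\|\hat g\|_{\mathcal H}\quad\Longrightarrow\quad J(g)\le6J(\hat g).\tag{5}$$
Hence $\min_{\mathcal H_Z}J\le6J(\hat g)$. Apply Lemma 6 to $\mathcal H_Z$ conditionally on the first sample, and then to $V$. ∎

### A.3 Proof of Theorem 1

By (1), $V$ is $(2t+1)$-compressible. By Lemma 7, applied conditionally on the $s_j$, it suffices to show that $\mathbb E\min_VJ\le21\lambda\|f^*\|_{\mathcal H}^2$.

Define $T_z:\mathbb R^{1+d}\to\mathcal H$ by $T_z(a,v)=ak_z+\partial_vk_z$. Since $\|k_z\|_{\mathcal H}$ is constant, $k_z\perp\partial_vk_z$. So (K) gives $\|T_z\|\le1$. The adjoint is $T_z^*r=(r(z),\nabla r(z))$.

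Draw one more point $s_{t+1}$, and set $r_0=f^*$ and $r_j=(I-T_{s_j}T_{s_j}^*)r_{j-1}$. Then
$$\|r_j\|_{\mathcal H}^2\le\|r_{j-1}\|_{\mathcal H}^2-|T_{s_j}^*r_{j-1}|^2 .$$
Let $Q(r)=\|r\|_\rho^2+\|\nabla r\|_\rho^2$. As $s_j$ is independent of $r_{j-1}$, summing gives $\sum_{j=0}^t\mathbb EQ(r_j)\le\|f^*\|_{\mathcal H}^2$. By convexity, the average $\bar r$ of $r_0,\dots,r_t$ satisfies
$$\mathbb EQ(\bar r)\le\frac{\|f^*\|_{\mathcal H}^2}{t+1},\qquad\|\bar r\|_{\mathcal H}\le\|f^*\|_{\mathcal H},\qquad f^*-\bar r\in V.$$

By (K), $k_0(x)=1-\frac12\|k_x-k_0\|_{\mathcal H}^2\ge1-\frac12|x|^2$ and $|\nabla k_0|\le1$. So $\int k_0\,d\rho\ge1/2$, and the number $a=\int\bar r\,d\rho\big/\!\int k_0\,d\rho$ satisfies $|a|\le2\|\bar r\|_\rho$.

Let $g=f^*-\bar r+ak_0\in V$. Then $\|g\|_{\mathcal H}\le4\|f^*\|_{\mathcal H}$. The function $f^*-g$ has mean zero, so
$$\|f^*-g\|_\rho^2\le\eta\big(\|\nabla\bar r\|_\rho+2\|\bar r\|_\rho\big)^2\le5\eta\,Q(\bar r).$$
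Since $t+1>\eta/\lambda$, we obtain $\mathbb EJ(g)\le(5+16)\lambda\|f^*\|_{\mathcal H}^2$. ∎

### A.4 Proof of Theorem 2

**Lemma 8** (Prescribing mean derivatives). *Let $A$ be a lower set with degrees below $q$. Let $\pi$ be a probability measure with $\mathbb E_\pi|x|^l\le B$ for $l\le q$. For each $b\in\mathbb R^A$ there is a unique $P\in\mathcal P_A$ with $\mathbb E_\pi\partial^\alpha P=b_\alpha$ for all $\alpha\in A$. It satisfies $\|wP\|_{\mathcal H}\le C(q,B)|b|$.*

*Proof.* Let $P\in\mathcal P_A$ have mean derivatives $b$. For $\alpha\notin A$ we have $\partial^\alpha P=0$, so $\|\mathbb E_\pi\nabla^jP\|\le\sqrt{j!}\,|b|$. By (4),
$$\|\nabla^jP(0)\|\le\sqrt{j!}\,|b|+B\sum_{l>j}\|\nabla^lP(0)\|.$$
Downward induction on $j$ gives the norm bound. The linear map $P\mapsto b$ is therefore injective, and it is bijective because the dimensions agree. ∎

The next lemma uses averaged Taylor polynomials in the style of Dupont and Scott (1980), with constants independent of $d$.

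**Lemma 9** (Approximation from $\mathcal T_\Lambda$). *Under (P) and (2), $\min_{\mathcal T_\Lambda}J\le C(q,\kappa)\,\lambda\|f^*\|_{\mathcal H}^2$.*

*Proof.* Let $\|f^*\|_{\mathcal H}=1$, and let $C$ denote constants depending on $q$ and $\kappa$. Concentration gives
$$\mathbb E|x|^{4q}\le C,\qquad\mathbb E\langle x,v\rangle^{4q}\le C\mu_1^{2q}|v|^{4q}.$$
Using the orthonormal basis, write $f^*=wF+f_{\rm hi}$, where $F$ collects the degrees below $2q$.

*High degrees.* The closed span of the basis functions of degree at least $2q$ has kernel
$$k^{\rm hi}(x,x')=w(x)w(x')\sum_{l\ge2q}\frac{\langle x,x'\rangle^l}{l!}.$$
Since $w(x)w(x')e^{|\langle x,x'\rangle|}\le1$, we have $|k^{\rm hi}(x,x')|\le\langle x,x'\rangle^{2q}$. Bound the operator norm of $\mathbb E\,k^{\rm hi}_x\otimes k^{\rm hi}_x$ by its Hilbert–Schmidt norm. With $x,x'$ independent, this gives
$$\|f_{\rm hi}\|_\rho^2\le\big(\mathbb E\,k^{\rm hi}(x,x')^2\big)^{1/2}\le C\mu_1^q\le C\lambda .$$

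*Low degrees.* By (4), $\mathbb E\|\nabla^jF\|^2\le C$ for $j\le q$. Lemma 8 with $\pi=\rho$ gives $P\in\mathcal P_\Lambda$ with $\|wP\|_{\mathcal H}\le C$ such that $G=F-P$ has $\mathbb E\,\partial^\alpha G=0$ for all $\alpha\in\Lambda$. Put
$$u_\alpha=\mu^\alpha\,\mathbb E(\partial^\alpha G)^2,\qquad a_j=\sum_{|\alpha|=j,\ \alpha\in\Lambda}u_\alpha,\qquad b_j=\sum_{|\alpha|=j,\ \alpha\notin\Lambda}u_\alpha .$$
For $\alpha\in\Lambda$, (P) gives $u_\alpha\le\kappa\sum_iu_{\alpha+e_i}$. Each index of degree $j+1$ arises in this way at most $j+1$ times, so
$$a_j\le\kappa(j+1)(a_{j+1}+b_{j+1}).$$
For $\alpha\notin\Lambda$ we have $\mu^\alpha\le\lambda$ and $\partial^\alpha G=\partial^\alpha F$. Hence $b_j\le C\lambda$ for $j\le q$. Since $a_q=0$, it follows that $\mathbb EG^2=a_0\le C\lambda$.

Finally, $f^*-wP=wG+f_{\rm hi}$ and $w\le1$, so $J(wP)\le C\lambda$. ∎

That coalescing exponentials yield polynomials is classical (de Boor and Ron, 1990). The point of the next lemma is that the leaves of $\Lambda$ need no centers of their own.

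**Lemma 10** (Compression). *The space $\mathcal T_\Lambda$ is $2M$-compressible. Moreover, for small enough $h>0$, every $g\in\mathcal T_\Lambda$ is within $\mathcal H$-distance $\sqrt\lambda\,\|g\|_{\mathcal H}$ of $\mathcal H_{h\Lambda}$.*

*Proof.* For a smooth map $\Psi:\mathbb R^d\to\mathcal H$,
$$\partial^\beta\Psi(0)=\lim_{h\to0}h^{-|\beta|}\sum_{\gamma\le\beta}(-1)^{|\beta-\gamma|}\binom\beta\gamma\Psi(h\gamma).$$
Taking $\Psi=\psi$ proves the second claim, since $\Lambda$ is a finite lower set.

For the first claim, write each nonzero $\alpha\in\Lambda$ as $\beta+e_i$, where $\beta\in\Lambda'$ is its parent, and take $\Psi=\partial_i\psi$. Since $\Lambda'$ is a lower set, only points of $h\Lambda'$ occur. Also $w=\psi(0)$, and $0\in\Lambda'$ by (2). Thus each element of $\mathcal T_\Lambda$ is a limit of sums
$$\sum_{\gamma\in\Lambda'}\big(a_\gamma\psi(h\gamma)+\partial_{v_\gamma}\psi(h\gamma)\big),$$
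with $a_\gamma$ and $v_\gamma$ depending on $h$. By (1), each such sum is a limit of expansions with $2M$ centers. ∎

For the first assertion of Theorem 2, apply Lemma 7 with $V=\mathcal T_\Lambda$, using Lemmas 9 and 10 and $\dim V+2M\le3N$. For the second, apply Lemma 6 to $\mathcal H_{h\Lambda}$, using the same two lemmas and (5). ∎

### A.5 Proof of Theorem 3

Let $\pi$ be the probability measure proportional to $w^2\rho$. By Jensen's inequality $\int w^2d\rho\ge1/e$. Hence $\mathbb E_\pi|x|^l\le e\sup_{t\ge0}t^le^{-t^2}$, and Lemma 8 applies to $\pi$ with a constant $C_0=C_0(q)$.

For $u=wU$, where $U$ is a finite sum of polynomials and exponentials $e^{\langle z,\cdot\rangle}$, define $L_\alpha u=\mathbb E_\pi\partial^\alpha U$. Then
$$L_\alpha k_z=(L_0k_z)\,z^\alpha.\tag{6}$$

**Lemma 11** (Mean derivatives are bounded functionals). *Under (S) and (2), every such $u$ satisfies*
$$\|u\|_\rho^2\ge c(q,\theta)\,\lambda\sum_{\alpha\in\Lambda}(L_\alpha u)^2 .$$

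*Proof.* By (S), $\rho$ is a mixture of Gaussians with covariance $\theta^2\operatorname{diag}(\mu_i)$. Completing the square shows that $\pi$ is a mixture of Gaussians with covariance $\operatorname{diag}(\tau_i)$, where
$$\tau_i=\frac{\theta^2\mu_i}{1+2\theta^2\mu_i}\ge\frac{\theta^2\mu_i}3 .$$
Under each component, integration by parts shows that the orthonormal Hermite coefficients of $U$ are $\sqrt{\tau^\alpha/\alpha!}\;\mathbb E\,\partial^\alpha U$. Bessel's inequality, followed by Jensen's inequality over the mixture, gives
$$\sum_\alpha\frac{\tau^\alpha}{\alpha!}(L_\alpha u)^2\le\mathbb E_\pi U^2\le e\,\|u\|_\rho^2 .$$
For $\alpha\in\Lambda$ we have $\tau^\alpha/\alpha!\ge(\theta^2/3)^q\lambda/q!$. ∎

Together, Lemmas 8 and 11 give
$$\|g\|_\rho^2\ge c(q,\theta)\,\lambda\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal T_\Lambda.\tag{7}$$

**Lemma 12** (Polynomial images miss a random point). *Given $D$, $q$ and $\delta$, there is a random vector $b$ in the unit ball of $\mathbb R^D$ with the following property. Let $S$ be a union of at most $2^D$ images of polynomial maps $\mathbb R^\nu\to\mathbb R^D$ of degree at most $q$, where $1\le\nu\le(1-\delta)D$. Then $\operatorname{dist}(b,S)\ge c(q,\delta)$ with probability at least $1/2$.*

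*Proof.* Let $W=\lceil(64eq)^{2/\delta}\rceil$. Let $a$ be uniform on the grid $\{1,\dots,W\}^D$, and put $b=a/(W\sqrt D)$.

Round each point of $W\sqrt D\,S$ coordinatewise to the nearest grid value, breaking ties downward. For one polynomial map, the result is determined by the signs of $WD$ polynomials, namely its coordinates minus the half-integers $3/2,\dots,W+1/2$. So one map yields at most
$$(8eqWD/\nu)^\nu\le(8eq)^DW^{(1-\delta)D}$$
rounded vectors, where we used $(eD/\nu)^\nu\le e^D$.

Each rounded vector has at most $2^DW^{\delta D/2}$ grid points within Hamming distance $\delta D/2$. Over all the maps, this covers at most $(32eq)^DW^{(1-\delta/2)D}\le W^D/2$ grid points. Every other grid point differs from every point of $W\sqrt D\,S$ by at least $1/2$ in more than $\delta D/2$ coordinates. For those grid points, $\operatorname{dist}(b,S)\ge\sqrt{\delta/8}/W$. ∎

*Cases (a)–(c).* In cases (a) and (b) take $A=\Lambda$. In case (c) take $A=\Lambda_p$, where $p$ attains the maximum defining $R$. Let $D=|A|$ and $L=(L_\alpha)_{\alpha\in A}$.

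Draw $b$ from Lemma 12, independently of the inputs and of any randomization in the estimator. By Lemma 8 there is $f^*\in\mathcal T_A$ with $C_0Lf^*=b$ and $\|f^*\|_{\mathcal H}\le1$. By Lemma 11,
$$\|\hat f-f^*\|_\rho^2\ge c\,\lambda\,|C_0L\hat f-b|^2 .$$
In each case $C_0L\hat f$ lies in a set $S$ that is independent of $b$ and is covered by Lemma 12:

- In (a), $S$ is a subspace of dimension at most $m\le(1-\delta)D$.
- In (b), $S$ is a union of at most $n^m\le2^D$ subspaces of dimension at most $m\le D/2$.
- In (c), by (6), $S$ is the image of the map $(a_j,z_j)_{j\le m}\mapsto\big(\sum_ja_jz_j^\alpha\big)_{\alpha\in A}$. This map has degree at most $q$. It involves only the first $p$ coordinates of each center, so it has $m(p+1)\le(1-\delta)D$ variables.

The risk averaged over $b$ is therefore at least $c(q,\theta,\delta)\lambda$, and so is the worst-case risk.

*Inequality (3).* Each nonzero element of $\Lambda_p$ has the form $\beta+e_i$ with $\beta\in\Lambda'$ and $i\le p$. Hence $|\Lambda_p|\le1+Mp$, and $R\le M$ because $M\ge1$.

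Conversely, let $0\ne\beta\in\Lambda'$ and $j\le\iota(\beta)$. Then $\mu_j^2\ge\mu^\beta\mu_{\iota(\beta)}>\lambda$, so $e_j\in\Lambda'$. Thus $\iota(\beta)\le M$ for every $\beta\in\Lambda'$. Some dyadic range $[s,2s)$ therefore contains $\iota(\beta)$ for at least $M/\log_2(2M)$ elements $\beta\in\Lambda'$.

For these $\beta$ and each $i\le s$, the index $\beta+e_i$ belongs to $\Lambda_p$ with $p=\min\{2s-1,d\}$. Each index arises fewer than $q$ times. So $|\Lambda_p|\ge sM/(q\log_2(2M))$, and dividing by $p+1\le2s$ proves (3). ∎

### A.6 Proofs for the Examples

*Proof of Corollary 4.* Theorem 2 with $\lambda=d^{-\ell-1}$ gives the upper bound on the risk and the last column of the table.

By (7), the unit ball of $\mathcal H$ contains an $N$-dimensional ball of $L^2(\rho)$ of radius $\sqrt{c\lambda}$. Apply Assouad's lemma to a cube in this ball whose squared side is a small multiple of $\min\{\lambda/N,1/n\}$. The minimax risk is then at least $c\min\{\lambda,N/n\}$. The choices $\lambda=d^{-\ell}/2$ and $\lambda=d^{-\ell-1}/2$ give the lower bounds $c\,d^\ell/n$ and $c\,d^{-\ell-1}$.

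The minimax risk is $o(d^{-\ell})$. So Theorem 3, with $\lambda=d^{-\ell}/2$ and any fixed $\delta$, gives the middle column. ∎

*Proof of Proposition 5.* Choose signs $\xi_i$ with $\sum_i\xi_i=0$. Let $f^*=w\sum_i\xi_ix_i^2/\sqrt{2d}$, which has unit norm. The functional
$$\Phi u=\frac1{2d}\sum_i\xi_i\big(u(e_i)+u(-e_i)\big)$$
satisfies $|\Phi u|\le\|u\|_\rho$ and $\Phi f^*=(2ed)^{-1/2}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the span of the centers of $g$. The function $g(x)/w(x)=\langle g,\psi(x)\rangle_{\mathcal H}$ depends only on $\Pi x$. Hence
$$\Phi g=\frac{\langle g,\zeta\rangle_{\mathcal H}}{\sqrt e\,d},\qquad\zeta=\frac12\sum_i\xi_i\big(\psi(\Pi e_i)+\psi(-\Pi e_i)\big).$$
Since the signs sum to zero and $|\Pi_{ij}|\le1$,
$$\|\zeta\|_{\mathcal H}^2=\sum_{i,j}\xi_i\xi_j(\cosh\Pi_{ij}-1)\le\sum_{i,j}\Pi_{ij}^2\le m .$$
If $\|g\|_{\mathcal H}^2\le d/(8m)$, then $|\Phi g|\le(8ed)^{-1/2}$, and so $\|g-f^*\|_\rho^2\ge1/(8ed)$. Otherwise $\lambda\|g\|_{\mathcal H}^2\ge\lambda d/(8m)$. ∎
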